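\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf A convolution theorem for skewed unimodal distributions motivated by Chv\'{a}tal's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Work motivated by Chv\'{a}tal's conjecture has established $P(X\le E[X])\ge 1/2$ for several families of distributions, one family at a time. We prove a convolution theorem behind this inequality. Call $X$ right-skewed if it has a finite mean $\mu$ and $E[(X-\mu-a)^+]\ge E[(\mu-X-a)^+]$ for all $a>0$. We show that the sum of two independent unimodal right-skewed variables is right-skewed. Hence, among log-concave laws, the right-skewed ones form the largest convolution-closed class that contains the uniform laws and satisfies the inequality. For L\'{e}vy processes with finite mean and unimodal marginals, we find a necessary and sufficient condition on the L\'{e}vy measure for right-skewness at all times. In particular, the inequality holds for every nonnegative self-decomposable law with finite mean. It also holds for sums of independent Poisson, geometric, Pascal and binomial variables, provided that the binomial success probabilities and the fractional part of the mean of the sum are at most $1/2$.
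\end{abstract}

\section{Introduction}

Write $B(n,p)$ for a binomial random variable. Chv\'{a}tal conjectured that, for $n\ge2$, the integer $m\in\{0,\ldots,n\}$ minimizing $P(B(n,m/n)\le m)$ is the one nearest to $2n/3$. This was confirmed by Janson (2021) for large $n$, and by Sun (2021) and Barabesi et al.\ (2023) for all $n$.

Li et al.\ (2023) carried the problem over to other families. They showed that the infimum of $P(X\le E[X])$ is $1/e$ for the Poisson laws and $1/2$ for the geometric laws. For the Pascal laws of order $r=2,3$ they obtained $(r/(r+1))^r$, and Guo et al.\ (2023) settled all $r$. The infimum is again $1/2$ for the gamma laws (Sun et al., 2023) and for the inverse Gaussian and log-normal laws (Hu et al., 2023).

The constant $1/e$ now has a general explanation. Feige's conjecture was proved by Fu et al.\ (2026), Nie and Wei (2026) and Ling (2026). Applied to a sum of $n$ identically distributed parts with $n\to\infty$, it gives $P(X\le E[X])\ge1/e$ for every nonnegative infinitely divisible $X$ with finite mean. This paper concerns the other constant.

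\medskip
{\bf Question 1.} Which structural condition implies
\begin{equation}\label{half}
P(X\le E[X])\ge \frac12
\end{equation}
and is inherited by sums of independent random variables?
\medskip

Inequality (\ref{half}) says that the smallest median of $X$ is at most its mean. It is not inherited by sums, even for log-concave laws (Remark \ref{rem}). For criteria that apply to a single law, see Groeneveld and Meeden (1977) and van Zwet (1979). Kovchegov et al.\ (2022) discuss sums in connection with another notion of skewness, and Gaunt and Ouimet (2026) bound the medians of generalized hyperbolic and related laws. The closest general results known to us are two. Wintner (1938) showed that symmetric unimodal laws are closed under convolution. Kwapie\'{n} (1994) proved (\ref{half}) for convex functions of Gaussian vectors. That class is closed under independent sums, but it contains no bounded nonconstant variable.

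We call $X$ {\it right-skewed} if it has a finite mean $\mu$ and
\begin{equation}\label{skew}
E[(X-\mu-a)^+]\ \ge\ E[(\mu-X-a)^+],\qquad \forall a>0.
\end{equation}
This condition is not new; see MacGillivray (1986) and Eberl and Klar (2022). It implies (\ref{half}). It holds for integrable laws that are symmetric or have a nonincreasing density on a half-line $[c,\infty)$.

In Section 2 we prove that the sum of two independent unimodal right-skewed variables is right-skewed. This follows from a subadditivity theorem that needs no moments, and it answers Question 1 for log-concave laws with the weakest condition that admits uniform summands. In Section 3 we treat L\'{e}vy processes with unimodal marginals. We obtain (\ref{half}) for every integrable self-decomposable law whose L\'{e}vy measure satisfies the analogue of (\ref{skew}), and so for every nonnegative integrable one. In Section 4 we prove a lattice version for sums of Poisson, geometric and Pascal variables and binomial variables with $p\le 1/2$.

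\section{The unimodal distributions}

A random variable is {\it unimodal} with mode $m$ if its distribution function is convex on $(-\infty,m)$ and concave on $(m,\infty)$. It is {\it log-concave} if it has a log-concave density. We use the following classical facts; see Dharmadhikari and Joag-Dev (1988).

\begin{itemize}
\item[(F1)] (Khintchine) A unimodal density with mode $m$ is a mixture of uniform densities on intervals having $m$ as an endpoint. A symmetric unimodal density is a mixture of uniform densities on intervals $[-a,a]$.
\item[(F2)] (Ibragimov) Adding an independent log-concave variable preserves both unimodality and log-concavity.
\end{itemize}

Throughout, $U$ is uniform on $[-1,1]$ and $N$ is standard normal. They and their copies $U',N'$ are independent of everything else. For $a>0$ put
$$T_a(x):=\max\{-a,\min\{x,a\}\}.$$
Conditioning on $X$ gives
\begin{equation}\label{unif}
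P(X+aU\le0)=\frac12-\frac{E[T_a(X)]}{2a}.
\end{equation}
Let $\cN$ be the class of random variables with $E[T_a(X)]\le0$ for all $a>0$, and define
$$h(X):=\inf\{c\in\mathbb{R}: X-c\in\cN\}\in(-\infty,\infty].$$
The roots $c$ of $E[T_a(X-c)]=0$ are the location parameters of Huber (1964). Thus $h(X)$ is the supremum over $a$ of the smallest root.

If $h(X)$ is finite, then $X-c\in\cN$ exactly when $c\ge h(X)$. Since $T_a(x)/a\to{\rm sgn}(x)$ as $a\downarrow0$, every $X\in\cN$ has $E[{\rm sgn}(X)]\le0$. Therefore
\begin{equation}\label{med}
P(X\le h(X))\ge\frac12 .
\end{equation}
For integrable $X$, letting $a\to\infty$ gives $h(X)\ge E[X]$. Moreover $x-T_a(x)=(x-a)^+-(-x-a)^+$, so
\begin{equation}\label{equiv}
X\mbox{ is right-skewed}\iff X-E[X]\in\cN\iff h(X)=E[X].
\end{equation}

Our first theorem is the following.

\begin{thm}\label{main}
If $X$ and $Y$ are independent and unimodal, then
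$$h(X+Y)\le h(X)+h(Y).$$
In particular, if $X$ and $Y$ are also right-skewed, then $X+Y$ is right-skewed and $P(X+Y\le E[X+Y])\ge1/2$.
\end{thm}

We bound the distribution function of $Y$, in an averaged sense, by a function whose expectation at $X$ has a known sign. Call a continuous even function $\Phi$ {\it admissible} if it is differentiable on $(0,\infty)$, its derivative is bounded and convex there, and $\Phi'(0+)\le0$. We set $\Phi'(0):=0$. Convex combinations of admissible functions are admissible.

\begin{lem}\label{basic}
{\rm (i)} $\cN$ is closed under convergence in distribution.

{\rm (ii)} If $X\in\cN$ and $b>0$, then $X+bU\in\cN$ and $X+bN\in\cN$.

{\rm (iii)} If $\Phi$ is admissible, then $\Phi'(x)/x$ is nondecreasing on $(0,\infty)$, and $E[\Phi'(X)]\ge0$ for every $X\in\cN$.
\end{lem}

\noindent{\bf Proof.} (i) holds because $T_a$ is bounded and continuous.

(ii) Let $V$ be $bU'$ or $bN$. By (F2), $V+aU$ has a symmetric unimodal density. Hence $P(X+V+aU\le0)\ge1/2$ by (F1) and (\ref{unif}). By (\ref{unif}) again, $X+V\in\cN$.

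(iii) Put $g=\Phi'$. Both $(g(x)-g(0+))/x$ and $g(0+)/x$ are nondecreasing, which gives the first claim. Since $g$ is bounded and convex on $(0,\infty)$, its right derivative increases to $0$. So this derivative equals $-\beta((x,\infty))$ for a measure $\beta$ on $(0,\infty)$, and
$$g(x)=g(0+)\,{\rm sgn}(x)-\int T_a(x)\,\beta(da),\qquad x\in\mathbb{R}.$$
Here $\int|T_a(x)|\,\beta(da)\le\sup|g|$, so Fubini's theorem gives $E[g(X)]\ge0$. \eop

\noindent{\bf Proof of Theorem \ref{main}.} The second assertion follows from the first by (\ref{med}) and (\ref{equiv}). For the first, we may assume that $h(X)$ and $h(Y)$ are finite, and after translation that both are zero. By (\ref{unif}) we must show that $P(X+Y+aU\le0)\ge1/2$ for each $a>0$.

The variables $X+\varepsilon N$ and $Y+aU+\varepsilon N'$ belong to $\cN$ and have smooth unimodal densities. As $\varepsilon\downarrow0$ their sum converges to $X+Y+aU$, which has no atoms. It is therefore enough to prove
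\begin{equation}\label{goal}
P(X+Y\le0)\ge\frac12
\end{equation}
for independent $X,Y\in\cN$ with smooth unimodal densities.

Fix modes $m$ of $X$ and $m'$ of $Y$. By symmetry we may assume $m'\le m$. Let $f$ be the density of $Y$, and define
$$G(x):=P(Y\le-x)-\frac12,\qquad \Gamma(x):=\int_0^xG(u)\,du,\qquad D(x):=\Gamma(x)-\Gamma(-x).$$
Since $G'(x)=-f(-x)$, the function $G$ is concave on $(-\infty,-m']$ and convex on $[-m',\infty)$. By (\ref{unif}),
\begin{equation}\label{Dpos}
D(x)=-E[T_x(Y)]\ge0\quad(x>0),\qquad\mbox{and hence}\qquad 2G(0)=D'(0)\ge0.
\end{equation}

We will construct an admissible $\Phi$ such that
\begin{equation}\label{cross}
\Phi\ge\Gamma\ \mbox{ on }(-\infty,m],\qquad \Phi\le\Gamma\ \mbox{ on }[m,\infty).
\end{equation}
Then $G-\Phi'$ has a nonnegative integral over every bounded interval with an endpoint at $m$. By (F1) and Lemma \ref{basic}(iii),
$$P(X+Y\le0)-\frac12=E[G(X)]\ge E[\Phi'(X)]\ge0,$$
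which is (\ref{goal}). The next two subsections construct $\Phi$.

\subsection{Case $m\le0$}

Here $m'\le0$, so $G$ is concave on $(-\infty,0]$. Take
\begin{equation}\label{left}
\Phi(x):=\Gamma(-|x|).
\end{equation}
For $x>0$ the derivative $\Phi'(x)=-G(-x)$ is bounded and convex, and $\Phi'(0+)=-G(0)\le0$. So $\Phi$ is admissible. It equals $\Gamma$ on $(-\infty,0]$, and it is at most $\Gamma$ on $[0,\infty)$ by (\ref{Dpos}). Thus (\ref{cross}) holds.

\subsection{Case $m>0$}

\noindent{\it Step 1. There is an admissible $\Phi_1$ with}
\begin{equation}\label{sand}
\Gamma(-x)\le\Phi_1(x)\le\Gamma(x),\qquad\forall x\ge0.
\end{equation}

If $m'\le0$, the function (\ref{left}) works. Suppose that $m'>0$, so that $G$ is convex on $[0,\infty)$. If $G(0)=0$, take $\Phi_1(x)=\Gamma(|x|)$.

It remains to consider $m'>0$ and $\delta:=D'(0)=2G(0)>0$. Put
$$K(x):=xD'(x)-D(x),\qquad b:=\inf\{x>0:K(x)<0\}.$$
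We have $K(0)=0$ and $K'(x)=x(f(x)-f(-x))\ge0$ on $[0,m']$, so $b\ge m'$. The ratio $D(x)/x$ has derivative $K(x)/x^2$. It tends to $\delta$ as $x\downarrow0$, and to $0$ as $x\to\infty$ because $D'(x)=G(x)+G(-x)\to0$. Hence $b<\infty$. The definition of $b$ gives $K\ge0$ on $[0,b]$, $K(b)=0$ and $K'(b)\le0$. Consequently
\begin{equation}\label{b}
D(x)\ge\delta x\ \mbox{ on }[0,b],\qquad D'(b)=\frac{D(b)}b\ge\delta,\qquad f(b)\le f(-b).
\end{equation}
Let $\lambda:=\delta/D'(b)\in(0,1]$, and define the even function $\Phi_1$ by
$$\Phi_1(x):=\left\{\begin{array}{ll}
\Gamma(x)-\delta x,& 0\le x\le b,\\
\Gamma(x)-\lambda D(x),& x\ge b.
\end{array}\right.$$
By (\ref{b}), the two expressions and their derivatives agree at $b$. By (\ref{Dpos}) and (\ref{b}), $0\le\Gamma-\Phi_1\le D$ on $[0,\infty)$, which is (\ref{sand}). The derivative $\Phi_1'$ is bounded, $\Phi_1'(0+)=-G(0)<0$, and
$$\Phi_1''(x)=\left\{\begin{array}{ll}
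-f(-x),& 0<x<b,\\
-(1-\lambda)f(-x)-\lambda f(x),& x>b.
\end{array}\right.$$
This is nondecreasing on each of the two intervals, because $0<m'\le b$. Its jump at $b$ is $\lambda(f(-b)-f(b))\ge0$. So $\Phi_1$ is admissible.

\medskip
\noindent{\it Step 2. There are $t\ge0$ and an admissible $\Phi_2$ such that $G(x)/x$ is nonincreasing on $(0,t]$ and}
\begin{equation}\label{upper}
\Phi_2\ge\Gamma\ \mbox{ on }[0,t],\qquad\Phi_2=\Gamma\ \mbox{ on }[t,\infty).
\end{equation}

Put $x_0:=\max\{0,-m'\}$ and $J(x):=xG'(x)-G(x)$. Then $J(0)\le0$ and $J'(x)=xG''(x)\le0$ on $[0,x_0]$. Hence $J\le0$ on $[0,x_0]$. The ratio $G(x)/x$ has derivative $J(x)/x^2$. It is negative for large $x$ and tends to $0$, so $J$ is positive somewhere on $(x_0,\infty)$.

Let $t$ be the first zero of $J$ in $[x_0,\infty)$. Then $G(x)/x$ is nonincreasing on $(0,t]$, $G(t)=tG'(t)$, and $G$ is convex on $[t,\infty)$. Let $\Phi_2$ be the continuous even function that equals $\Gamma$ on $[t,\infty)$ and has derivative $xG'(t)$ on $(0,t)$. On $(0,t)$ this derivative is the tangent to $G$ at $t$, and the tangent passes through the origin. So $\Phi_2$ is admissible. Also $\Phi_2'\le G$ on $(0,t)$, and integration from $x$ to $t$ gives (\ref{upper}).

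\medskip
\noindent{\it Step 3. Interpolation.}

We have $\Phi_1\le\Gamma\le\Phi_2$ on $[0,\infty)$. Choose $\theta\in[0,1]$ so that
$$\Phi:=(1-\theta)\Phi_1+\theta\Phi_2$$
satisfies $\Phi(m)=\Gamma(m)$, taking $\theta=1$ if $m\ge t$. For $x\ge0$ we have $\Phi(-x)=\Phi(x)\ge\Phi_1(x)\ge\Gamma(-x)$. For $x\ge t$ we have $\Phi(x)\le\Phi_2(x)=\Gamma(x)$. If $m\ge t$, then (\ref{cross}) now follows from (\ref{upper}).

If $m<t$, consider $u(y):=\Phi(\sqrt y)-\Gamma(\sqrt y)$ on $[0,t^2]$. With $x=\sqrt y$,
$$2u'(y)=\frac{\Phi'(x)}x-\frac{G(x)}x,$$
which is nondecreasing by Lemma \ref{basic}(iii) and Step 2. So $u$ is convex, with $u(m^2)=0$ and $u(t^2)\le0$. It follows that $u\ge0$ on $[0,m^2]$ and $u\le0$ on $[m^2,t^2]$. This gives (\ref{cross}) and proves Theorem \ref{main}. \eop

\subsection{Several summands}

Self-decomposable laws are described in Section 3. They are closed under convolution, and they are unimodal by the theorem of Yamazato (1978).

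\begin{cor}\label{many}
Let $X_1,\ldots,X_n$ be independent and unimodal, with sum $S$. Assume one of the following:

{\rm (a)} each of $X_2,\ldots,X_n$ is log-concave or self-decomposable;

{\rm (b)} each of $X_3,\ldots,X_n$ is log-concave.

\noindent Then $h(S)\le\sum_ih(X_i)$, and so $P(S\le\sum_ih(X_i))\ge1/2$. If every $X_i$ is right-skewed, then $S$ is right-skewed and $P(S\le E[S])\ge1/2$.
\end{cor}

\noindent{\bf Proof.} Add up $X_2,\ldots,X_n$, starting with the self-decomposable summands in case (a) and with $X_2$ in case (b). By Yamazato's theorem and (F2), every partial sum is unimodal. Add $X_1$ last, and apply Theorem \ref{main} at each step. \eop

\begin{cor}\label{largest}
The right-skewed log-concave laws form a class that is closed under convolution, contains the uniform laws, and satisfies {\rm(\ref{half})}. It contains every other class of log-concave laws with these three properties.
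\end{cor}

\noindent{\bf Proof.} The first statement follows from Theorem \ref{main} and (F2). If the law of $X$ lies in a class with the three properties, then $P(X+aU\le E[X])\ge1/2$ for all $a>0$. By (\ref{unif}) and (\ref{equiv}), $X$ is right-skewed. \eop

\begin{rem}\label{rem}\rm
(i) Suppose that $X$ has mean $\mu<\infty$ and a nonincreasing density $f$ on $[0,\infty)$. The function $a\mapsto-E[T_a(X-\mu)]$ has second derivative $f(\mu+a)-f(\mu-a)$, so it is concave on $(0,\mu)$ and convex on $(\mu,\infty)$. It tends to $0$ at both ends and is therefore nonnegative. Thus $X$ is right-skewed; compare Alsmeyer (1996).

(ii) Condition (\ref{skew}) cannot be replaced by (\ref{half}). By continuity, some Weibull variable $X$ with shape parameter greater than $1$ has equal mean and median. Both $X$ and $-X$ are log-concave and satisfy (\ref{half}). They cannot both be right-skewed, since equality in (\ref{skew}) for all $a$ forces symmetry. So one of them violates (\ref{half}) after a suitable $aU$ is added.

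(iii) Both summands in Theorem \ref{main} must be assumed unimodal. If $X$ is standard exponential and $Y=\pm1$ with equal probabilities, then both are right-skewed, but $P(X+Y\le1)=(1-e^{-2})/2$.

(iv) A sum of two unimodal variables need not be unimodal. We do not know whether Corollary \ref{many} holds for three or more arbitrary unimodal summands.
\end{rem}

\section{The self-decomposable distributions}

Let $(X_t)_{t\ge0}$ be a real L\'{e}vy process with Gaussian variance $\sigma^2$ and L\'{e}vy measure $\nu$. For each $a>0$ the L\'{e}vy--Khintchine formula can be written as
$$\log E[e^{iuX_1}]=iu\gamma_a-\frac{\sigma^2u^2}2+\int\left(e^{iuy}-1-iuT_a(y)\right)\nu(dy),$$
where $\gamma_a=\gamma_1+\int(T_a-T_1)\,d\nu$. Put
$$\gamma_*:=\inf_{a>0}\gamma_a,\qquad\gamma^*:=\sup_{a>0}\gamma_a.$$

The law of $X_1$ is {\it self-decomposable} if and only if $\nu(dy)=k(y)|y|^{-1}dy$, with $k$ nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$; see Sato (1999, Section 15). In that case every $X_t$ is self-decomposable, hence unimodal. For any L\'{e}vy process whose marginals are all unimodal, $\nu$ has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. This is due to Wolfe (1978); see also Sato (1999, Section 54).

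In this section we prove the following.

\begin{thm}\label{levy}
Suppose that $X_t$ is unimodal for every $t>0$. Then
\begin{equation}\label{formula}
\sup_{t>0}\frac{h(X_t)}t=\gamma^*.
\end{equation}
If also $E|X_1|<\infty$, then $X_t$ is right-skewed for every $t>0$ if and only if
\begin{equation}\label{nuskew}
\int(y-a)^+\,\nu(dy)\ \ge\ \int(-y-a)^+\,\nu(dy),\qquad\forall a>0.
\end{equation}
\end{thm}

Applying the theorem and (\ref{med}) to $(X_t)$ and $(-X_t)$, we get the next result.

\begin{cor}\label{sd}
Every self-decomposable $X$ satisfies $P(X\le\gamma^*)\ge1/2$ and $P(X\ge\gamma_*)\ge1/2$. If $E|X|<\infty$ and {\rm(\ref{nuskew})} holds, then $P(X\le E[X])\ge1/2$. In particular, this is true for every nonnegative self-decomposable $X$ with finite mean.
\end{cor}

The gamma, inverse Gaussian and log-normal laws are self-decomposable (Bondesson, 1992). So Corollary \ref{sd} contains the lower bounds for these families quoted in Section 1, and each family shows that $1/2$ is optimal. The corollary also covers the stationary law of any Ornstein--Uhlenbeck process driven by an integrable L\'{e}vy process without negative jumps.

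The upper bound in (\ref{formula}) comes from the next proposition, which is used again in Section 4. Its proof adapts the first-contact argument of the parabolic maximum principle.

\begin{pro}\label{max}
Suppose that $\nu$ has a nondecreasing density $\rho$, possibly zero, on $(-\infty,0)$. Let $R$ be independent of $(X_t)$, and suppose that $R+X_t$ is unimodal for every $t\ge0$. Then
$$h(R+X_t)\le h(R)+t\gamma^*,\qquad\forall t>0.$$
\end{pro}

\noindent{\bf Proof.} Let $C_b^2$ be the space of bounded functions with two bounded continuous derivatives. For $\varphi\in C_b^2$ put
$$L\varphi(x):=\frac{\sigma^2}2\varphi''(x)+\gamma_1\varphi'(x)+\int\left(\varphi(x+y)-\varphi(x)-\varphi'(x)T_1(y)\right)\nu(dy).$$
By It\^{o}'s formula, $\varphi_t(x):=E[\varphi(x+X_t)]$ satisfies $\partial_t\varphi_t=L\varphi_t$.

We may assume that $h(R)$ and $\gamma^*$ are finite. After subtracting a constant from $R$ and a drift from $X_t$, we have $R\in\cN$ and $\gamma_a\le0$ for all $a$, and we must show that $R+X_t\in\cN$. By (F2) and Lemma \ref{basic}(i), (ii), we may replace $R$ by $R+\eta N$ with $\eta>0$. Then the functions
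$$H_{t,a}(x):=P(R+X_t+aU+x\le0)-\frac12,\qquad t,a\ge0,$$
belong to $C_b^2$. The function $w(t,a):=H_{t,a}(0)$ is continuous, and
$$w(0,a)\ge0,\qquad\partial_tw(t,a)=LH_{t,a}(0).$$
By (\ref{unif}) and tightness, $w(t,a)\to0$ as $a\to\infty$, uniformly for bounded $t$. Our aim is to show that $w\ge0$.

Suppose not. Then for some $\varepsilon,\tau>0$ the set
$$\{(t,a)\in[0,\tau]\times[0,\infty):w(t,a)+\varepsilon(1+t)\le0\}$$
is nonempty. It is compact and contains no point with $t=0$. Choose a point $(s,b)$ in it with $s$ minimal. Then $w(s,a)+\varepsilon(1+s)\ge0$ for all $a$, with equality at $a=b$, and $\partial_tw(s,b)\le-\varepsilon$. Hence $G:=H_{s,b}+\varepsilon(1+s)$ satisfies
\begin{equation}\label{touch}
G(0)=0,\qquad LG(0)\le-\varepsilon.
\end{equation}
The variable $bU+aU'$ has a symmetric unimodal density. By (F1), $E[G(aU')]$ is an average of the numbers $w(s,\cdot)+\varepsilon(1+s)$. Therefore
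\begin{equation}\label{avg}
\int_0^a(G(y)+G(-y))\,dy\ge0,\qquad\forall a>0.
\end{equation}

We claim that $G''\ge0$ on $[0,\infty)$. Since $R+X_s+bU$ is unimodal, $G$ is concave on $(-\infty,x_0]$ and convex on $[x_0,\infty)$ for some $x_0$. The claim is clear if $x_0\le0$. If $x_0>0$, concavity gives $G(y)+G(-y)\le2G(0)=0$ on $[0,x_0]$, and (\ref{avg}) forces equality. Then $G$ is affine on $[-x_0,x_0]$, and the claim follows.

As $G$ is bounded, we get $G'(\infty)=0$ and $\int_0^\infty G''(a)\,da=-G'(0)$. Let $g$ be the odd function that equals $G$ on $[0,\infty)$. Then
$$g(y)-G'(0)T_1(y)=-\int_0^\infty(T_a(y)-T_1(y))\,G''(a)\,da.$$
Both $\int_0^\infty|T_a(y)-T_1(y)|G''(a)\,da$ and $|G(y)+G(-y)|$ are at most a constant times $\min\{1,y^2\}$. Writing $G=g+(G-g)$ and using Fubini's theorem, we obtain
$$LG(0)=\frac{\sigma^2}2G''(0)-\int_0^\infty\gamma_aG''(a)\,da+\int_0^\infty(G(y)+G(-y))\,\rho(-y)\,dy.$$
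The first two terms contribute nonnegative amounts, because $G''\ge0$ and $\gamma_a\le0$. The function $\rho(-y)$ decreases to $0$, so almost everywhere it is a mixture of indicators of intervals $(0,a)$. Hence the third term is nonnegative by (\ref{avg}). This contradicts (\ref{touch}). \eop

\noindent{\bf Proof of Theorem \ref{levy}.} Wolfe's theorem and Proposition \ref{max} with $R=0$ give $h(X_t)\le t\gamma^*$.

Conversely, suppose that $h(X_t)\le ct$ for all $t>0$. Let $\beta$ be a continuous probability density with compact support in $(0,\infty)$, and put $\varphi(x):=\int T_a(x)\beta(a)\,da$. Then $\varphi\in C_b^2$, $\varphi(x)=x$ near $0$, and $E[\varphi(X_t-ct)]\le0$. Differentiation at $t=0$ yields
$$0\ge L\varphi(0)-c=\int\gamma_a\beta(a)\,da-c.$$
Since $\gamma_a$ is continuous in $a$, it follows that $\gamma^*\le c$. This proves (\ref{formula}).

Now let $E|X_1|<\infty$. By (\ref{equiv}) and (\ref{formula}), all $X_t$ are right-skewed if and only if $\gamma^*\le E[X_1]$. Since $\gamma_a=E[X_1]-\int(y-T_a(y))\,\nu(dy)$, this is (\ref{nuskew}). \eop

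\section{The Poisson, geometric, Pascal and binomial distributions}

A random variable $Z$ is {\it discrete self-decomposable} if it is compound Poisson with a L\'{e}vy measure $\nu$ on $\{1,2,\ldots\}$ for which $k\nu(\{k\})$ is nonincreasing. Steutel and van Harn (1979) proved that the probabilities $P(Z=k)$ then form a unimodal sequence. The class is closed under independent sums. It contains the Poisson laws, where $\nu=\lambda\delta_1$. It also contains the geometric and Pascal laws shifted to start at $0$, where $k\nu(\{k\})=r(1-p)^k$.

Inequality (\ref{half}) can fail for these laws. The following theorem takes its place.

\begin{thm}\label{lattice}
Let $S=Z+B_1+\cdots+B_n$, $n\ge0$, be a sum of independent variables. Assume that $Z$ is discrete self-decomposable with finite mean and that $B_i$ is Bernoulli with parameter $p_i\le1/2$. Let $\mu=E[S]$, and let $k$ be an integer with $|\mu-k|\le1/2$. Then
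\begin{equation}\label{mid}
P(S<k)+\left(\mu-k+\frac12\right)P(S=k)\ge\frac12 .
\end{equation}
In particular:

{\rm (i)} if the fractional part of $\mu$ is at most $1/2$, then $P(S\le\mu)\ge1/2$;

{\rm (ii)} if $\mu$ is an integer, then $P(S<\mu)\ge P(S>\mu)$.
\end{thm}

For one binomial variable with $p<1/2$, the strict form of (ii) is known as Simmons' inequality. For related results see Jogdeo and Samuels (1968), Perrin and Redside (2007) and Fokkink et al.\ (2020). The threshold in (i) cannot be raised. Indeed, if $S$ is the sum of $B(1,1/2)$ and an independent Poisson variable with mean $\lambda\in(0,1/2)$, then $\mu=1/2+\lambda$ and $P(S\le\mu)=e^{-\lambda}/2$.

Let $W_j$ be uniform on the $j$ points $-\frac{j-1}2,-\frac{j-3}2,\ldots,\frac{j-1}2$, independent of everything else. Then $W_j+U/2$ has the law of $jU/2$. Let $\cL$ be the class of variables $Y$ that take values in a translate of $\mathbb{Z}$, have a unimodal sequence of probabilities, and satisfy
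\begin{equation}\label{L}
P(Y+W_j+U/2\le0)\ge\frac12,\qquad j=1,2,\ldots.
\end{equation}
Convolution with a log-concave probability sequence without internal zeros preserves unimodality of sequences (Keilson and Gerber, 1971). This applies to $W_j$ and to Bernoulli variables.

\begin{lem}\label{bern}
If $Y\in\cL$ and $B$ is an independent Bernoulli variable with parameter $p\le1/2$, then $Y+B-p\in\cL$.
\end{lem}

\noindent{\bf Proof.} Only (\ref{L}) needs proof. The sum of independent copies of $W_i$ and $W_j$ has a symmetric unimodal sequence of probabilities, so its law is a mixture of the laws of the $W_l$. Hence $Y+W_j\in\cL$ for every $j$. After replacing $Y$ by $Y+W_j$, it suffices to check (\ref{L}) for $Y+B-p$ with $j=1$.

Put $F(x):=P(Y+U/2\le x)-1/2$. We must show that
$$\Delta:=(1-p)F(p)+pF(p-1)\ge0.$$
The function $F$ is continuous and piecewise linear, with knots in $\theta+\mathbb{Z}$ for some $\theta\in[0,1)$. Let $\alpha_1$ and $\alpha_2$ be the jumps of its slope at $\theta-1$ and $\theta$. By unimodality, $\alpha_1<0$ implies $\alpha_2\le0$. For some constant $c$,
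$$F(x)=F(0)+cx+\alpha_1(\theta-1-x)^++\alpha_2(x-\theta)^+,\qquad |x|\le1.$$
Therefore
$$\Delta=F(0)+\alpha_1p(\theta-p)^++\alpha_2(1-p)(p-\theta)^+.$$
Condition (\ref{L}) for $Y$ with $j=1,2,3$ reads
\begin{eqnarray}
F(0)&\ge&0,\label{j1}\\
F(0)+\tfrac12\alpha_1\left(\theta-\tfrac12\right)^++\tfrac12\alpha_2\left(\tfrac12-\theta\right)^+&\ge&0,\label{j2}\\
F(0)+\tfrac13\alpha_1\theta+\tfrac13\alpha_2(1-\theta)&\ge&0.\label{j3}
\end{eqnarray}

Suppose first that $\theta\le p$. Then
$$\tfrac12\left(\tfrac12-\theta\right)-(1-p)(p-\theta)=\left(\tfrac12-p\right)\left(\tfrac12-p+\theta\right)\ge0.$$
So $\Delta$ is a convex combination of the left sides of (\ref{j1}) and (\ref{j2}), and $\Delta\ge0$.

Suppose next that $\theta>p$. If $\alpha_1\ge0$, then $\Delta\ge0$ by (\ref{j1}). If $\alpha_1<0$, then $\alpha_2\le0$. Since $p(\theta-p)\le\theta^2/4\le\theta/3$, inequality (\ref{j3}) gives $\Delta\ge F(0)+\alpha_1\theta/3\ge0$. \eop

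\noindent{\bf Proof of Theorem \ref{lattice}.} Let $(X_t)$ be the compound Poisson process for which $X_1$ has the law of $Z$. It has no negative jumps, and $\gamma_a=\int T_a\,d\nu\le E[Z]$.

Fix $j$ and put $R=W_j+U/2$. By symmetry, $h(R)=0$. Every $X_t$ is discrete self-decomposable, so $X_t+W_j$ has a unimodal sequence of probabilities and $R+X_t$ has a unimodal step density. Proposition \ref{max} and (\ref{med}) give $P(Z+R\le E[Z])\ge1/2$. As $j$ was arbitrary, $Z-E[Z]\in\cL$.

Applying Lemma \ref{bern} $n$ times, we obtain $S-\mu\in\cL$. The case $j=1$ of (\ref{L}) says that $P(S+U/2\le\mu)\ge1/2$, which is (\ref{mid}). Taking $k$ to be the integer part of $\mu$ gives (i), and taking $k=\mu$ gives (ii). \eop

\end{document}
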